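# The Sample and Batch Complexity of Sampling-based Reachability Analysis with Time-Varying Disturbances

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much adaptivity sampling-based reachability analysis needs when the uncertain input includes a disturbance signal. The system is a black box with disturbance-affine dynamics of smoothness $s$ in $\mathbb R^n$, simulated in $R$ successive batches. For $s\ge2$ and fixed $R$, the minimax Hausdorff error of the convex hull of $M$ simulated states is of order $(\log M)^{-s^R}$. For arbitrary estimators, it is of order $(\log M)^{-s^{R+1}}$. Thus no sampling distribution, and no fixed number of resampling steps, gives a polynomial rate. Our bounds are uniform in $R$. They show that reaching accuracy $\epsilon$ with polynomially many samples takes $\log_s\frac{\log(1/\epsilon)}{\log\log(1/\epsilon)}+O(1)$ batches if $s\geq2$, and $(1+o(1))\frac{\log(1/\epsilon)}{\log\log(1/\epsilon)}$ batches for Lipschitz dynamics. If $2\le s\le n-2$, our algorithm then uses $O(\epsilon^{-(n-1)/s})$ trajectories, which is optimal even without disturbances.

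**Keywords:** reachability analysis, adaptive sampling, minimax rates, bounded disturbances.

## 1. Introduction

Reachability analysis asks for all the states to which admissible initial conditions and disturbances can drive a system. The algorithm $\epsilon$-RandUP of Lew et al. (2022) needs only a simulator: it draws independent inputs, simulates them, and pads the convex hull of the results. Its finite-sample guarantee, however, requires a number of samples that is exponential in the dimension of the input. A disturbance signal is infinite-dimensional, so this guarantee does not cover a standard form of uncertainty in robust control, even when the state has few dimensions.

Lew et al. (2022) ask which sampling distributions are most efficient, and how the method can be scaled to inputs of high dimension. We answer both questions for disturbance signals. Three remedies are natural:

- choosing a better sampling distribution,
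- replacing the convex hull with a better estimator,
- sampling in several batches, each chosen from the results of the previous ones.

Simulations within a batch can run in parallel, so both the number of samples and the number of batches matter. Our contribution is to quantify what each remedy achieves.

1. We find the optimal rate of RandUP over all sampling distributions that do not depend on the system. It is $(\log M)^{-s}$.
2. We prove matching bounds on the logarithm of the sample complexity for every fixed number of batches. For $s\ge2$, each batch raises the error to the power $s$, and an optimal estimator is worth exactly one batch. We deduce the number of batches at which the sample complexity becomes polynomial.
3. We give a deterministic algorithm that attains these bounds. With the above number of batches and $2\le s\le n-2$, its sample complexity matches a lower bound that holds without any disturbance.

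## 2. Related work

RandUP and a variant that moves samples by gradient ascent were introduced by Lew and Pavone (2020). For regular input sets in $\mathbb R^p$, the bound of Lew et al. (2022) requires about $\epsilon^{-(p-1)}$ boundary samples. Lew et al. (2023a) improve this to $\epsilon^{-(p-1)/2}$ for smooth submersions. Liu et al. (2026) prove minimax bounds for independent endpoint samples of systems without disturbances. Adaptive schemes are outside the scope of their lower bound.

Naive sampling of disturbance signals is known to perform poorly (Lew et al., 2023b; Elamvazhuthi, 2026). The closest positive result is that of Lew et al. (2023b), who use the maximum principle to obtain an $\epsilon$-accurate hull from $O(\epsilon^{-(n-1)/2})$ trajectories. They assume known dynamics and Jacobians, an invertible disturbance matrix, and positively curved uncertainty sets, and they treat other cases by approximation. We obtain the same count from a black box, without rank or curvature conditions, when $s\ge3$, or $s=2$ and $n\ge4$. Boundary tracking for known systems is studied by Rieger and Wawryk (2025), and enclosures from trajectory data by Djeumou et al. (2020).

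Limited adaptivity has been studied in convex optimization (Nemirovski, 1994), in bandits, where doubly logarithmic batch counts also occur (Perchet et al., 2016), and in discrete-time reinforcement learning, where lower bounds grow with the horizon (Huang et al., 2022). Our lower bound adapts the familiar idea of revealing one secret per round. In continuous time, smoothness limits how well each secret can be hidden.

Our algorithm borrows the principle of planning within the known part of a model (Kearns and Singh, 2002), and a counting argument in the style of Russo and Van Roy (2013). Its first batch combines the entropy argument of Kolmogorov and Tikhomirov (1959) with path signatures (Friz and Victoir, 2010), carrying errors forward as in sigma-delta quantization (Daubechies and DeVore, 2003).

## 3. Problem definition

We write $\mathrm H(A)$ for the convex hull, $B(x,\rho)$ for the closed ball, $\oplus$ for the Minkowski sum, and $d_H$ for the Hausdorff distance. Let $n\ge2$ and $m\geq1$. For $v\in\mathbb R^m$, let $\bar v=(1,v)$. We consider
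$$\dot x(t)=f(t,x(t))+g(t,x(t))w(t)=F(t,x(t))\bar w(t),\qquad t\in[0,1],$$
where $F=(f,g)$. An *input* is a pair $u=(x_0,w)$, with $x_0\in\mathcal X_0$ and $w:[0,1]\to\mathcal W$ measurable. Its trajectory is $x_u$. The reachable sets are $\mathcal X_t=\{x_u(t):u\text{ is an input}\}$ and $\mathcal Y=\mathcal X_1$.

**Assumption 1.** For a given integer $s\ge1$ and $L>0$, $F$ belongs to the class $\mathcal F_s$ of maps on $\mathbb R\times\mathbb R^n$ whose partial derivatives of orders $0,\dots,s-1$ are bounded by $L$ and are $L$-Lipschitz.

**Assumption 2.** $\mathcal W\subset\mathbb R^m$ is compact and convex with nonempty interior. $\mathcal X_0$ is nonempty and compact, and for some $r>0$, the set $\mathcal X_0\cap B(x,\rho)$ contains a ball of radius $r\rho$ for all $x\in\mathcal X_0$ and $\rho\in(0,1]$.

The condition on $\mathcal X_0$ holds for convex bodies, including boxes, and under the rolling-ball assumption of Lew et al. (2022). Both assumptions are in force throughout. The positive constants $c,C$ may change between occurrences. They depend only on $(n,m,s,L,\mathcal X_0,\mathcal W)$, and never on $R$, $M$, $\epsilon$ or $F$.

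An *$R$-batch algorithm* knows these data but not $F$. In each of at most $R$ rounds, it chooses a finite list of inputs, possibly at random, and then observes their entire trajectories. It finally returns a nonempty compact set $\hat{\mathcal Y}$. It is *$\epsilon$-accurate* if, for every $F\in\mathcal F_s$,
$$\mathbb P\big(d_H(\hat{\mathcal Y},\mathrm H(\mathcal Y))\le\epsilon\big)\ge 2/3 .$$
On this event, the padded set $\hat{\mathcal Y}\oplus B(0,\epsilon)$ contains $\mathcal Y$. A *hull algorithm* returns the convex hull of the simulated terminal states. RandUP is a one-batch hull algorithm. As in RandUP, every simulation starts in $\mathcal X_0$ at time $0$ with a signal chosen in advance.

Let $M(\epsilon,R)\geq1$ be the least total budget of trajectories for which an $\epsilon$-accurate $R$-batch algorithm exists. Let $M_{\mathrm H}(\epsilon,R)$ be the same quantity for hull algorithms.

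## 4. Single-batch analysis

We first determine what the choice of sampling distribution can achieve.

**Theorem 1 (Optimal sampling distribution).**

(a) *For each $\rho\in(0,1]$, there is a library $\mathcal U_\rho$ of at most $\exp(C\rho^{-1/s})$ inputs such that*
$$\mathcal X_t\subseteq\{x_u(t):u\in\mathcal U_\rho\}\oplus B(0,\rho)\quad\text{for all }F\in\mathcal F_s,\ t\in[0,1].$$

(b) *For each $M\ge2$, there is a distribution on inputs such that, for every $F\in\mathcal F_s$, the hull of $M$ independent samples has error at most $C(\log M)^{-s}$ with probability at least $1-1/M$.*

(c) *For every distribution and $M\geq2$, there is $F\in\mathcal F_s$ for which this error is at least $c(\log M)^{-s}$ with probability at least $9/10$.*

*Proof.* See Appendix B.1 for (a) and (b), and Appendix B.4 for (c). The library is obtained by quantizing the iterated integrals of the disturbance, using a bounded number of bits per time step. ∎

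## 5. Multi-batch analysis

### 5.1 Smooth dynamics

Define
$$N(\epsilon)=\begin{cases}\epsilon^{-(n-1)/s}&\text{if } n>s+1,\\ \epsilon^{-1}\log(1/\epsilon)&\text{if } n=s+1,\\ \epsilon^{-n/(s+1)}&\text{if } n<s+1.\end{cases}$$

**Theorem 2 (Samples versus batches).** *Let $s\ge2$. For all $R\ge1$ and $\epsilon\in(0,1/2]$,*
$$c\exp\big(c\,\epsilon^{-1/s^{R+1}}\big)\le M(\epsilon,R)\le\exp\big(C\epsilon^{-1/s^{R+1}}\big)+CN(\epsilon),$$
$$c\exp\big(c\,\epsilon^{-1/s^{R}}\big)\le M_{\mathrm H}(\epsilon,R)\le\exp\big(C\epsilon^{-1/s^{R}}\big)+CN(\epsilon)+C\epsilon^{-(n-1)/2}.$$
*The upper bounds are attained by deterministic algorithms. If $\mathcal X_0$ is a ball, then also*
$$M(\epsilon,R)\ge c\,\epsilon^{-(n-1)/s},\qquad M_{\mathrm H}(\epsilon,R)\ge c\,\epsilon^{-(n-1)/2},$$
*and these last two bounds hold even if it is known that $g=0$.*

*Proof.* See Appendix B.2 for the upper bounds and Appendix B.4 for the lower bounds. ∎

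To *probe* an input is to simulate $s^n$ small perturbations of it, which reveals a local polynomial model of $F$ along its trajectory. The algorithm first probes a coarse library from Theorem 1. Given a current accuracy $\delta$, it then repeats three steps.

1. Find the discrete paths that the model certifies to be within $O(\delta)$ of true trajectories.
2. Keep those that end near the boundary of the convex hull of all certified endpoints.
3. Greedily select a few of these paths that cover the others on average over time, and probe them.

The new probes miss their targets by $O(\delta)$. Taylor extrapolation over this distance has error $O(\delta^s)$, which becomes the next accuracy. Appendix C shows that these steps take polynomial time in fixed dimension.

### 5.2 Lipschitz dynamics and the number of batches

For $s=1$, extrapolation gains nothing. Progress instead comes from integrating the error over time, as in Picard iteration.

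**Theorem 3 (Lipschitz dynamics).** *Let $s=1$. For all $R\ge1$ and $\epsilon\in(0,1/2]$,*
$$c\exp\Big(\frac{c^R}{R!\,\epsilon}\Big)\le M(\epsilon,R)\le M_{\mathrm H}(\epsilon,R)\le C\exp\Big(\frac{C^R}{R!\,\epsilon}\Big)+CR\,\epsilon^{-n}.$$
*Within the same upper bound, a deterministic algorithm approximates the possibly nonconvex set $\mathcal Y$ itself to Hausdorff distance $\epsilon$.*

*Proof.* See Appendices B.3 and B.4. ∎

**Corollary 1.** *Fix $p>n$, and let $\lambda=\log(1/\epsilon)\to\infty$. The least $R$ with $M(\epsilon,R)\le\epsilon^{-p}$ is*
$$\log_s\frac{\lambda}{\log\lambda}+O(1)\quad\text{if } s\ge2,\qquad\qquad(1+o(1))\frac{\lambda}{\log\lambda}\quad\text{if } s=1.$$
*The same holds for $M_{\mathrm H}$. If $2\le s\le n-2$ and $\mathcal X_0$ is a ball, then $\log_s(\lambda/\log\lambda)+O(1)$ batches suffice for the optimal orders $M\asymp\epsilon^{-(n-1)/s}$ and $M_{\mathrm H}\asymp\epsilon^{-(n-1)/2}$.*

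*Proof.* For fixed $b>0$ and large $\lambda$, the inequality $\epsilon^{-1/s^{R}}\le b\lambda$ is equivalent to $s^R\ge\lambda/\log(b\lambda)$. Apply this, with $R$ or $R+1$, to both sides of Theorem 2. Taking $b$ small makes the exponential term smaller than the polynomial terms. For $s=1$, Stirling's formula turns both sides of Theorem 3 into conditions of the form $R\log R+O(R)\ge\lambda-\log\lambda$. ∎

### 5.3 Insights: what makes disturbances difficult

- **The obstacle is exploration.** In the hard instances, each part of the dynamics is visible only to trajectories that were nearly extremal at all earlier times.
- **Gradients do not remove it.** The lower bounds remain valid if the simulator also returns all derivatives of $F$ along each trajectory. They therefore apply to adversarial sampling, with each gradient step counted as a batch.
- **Boundary sampling remains effective.** For $s\ge2$, nearly extremal trajectories lie, at each time, near a set of dimension $n-1$. The dimension of the input plays no role in this count.

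## 6. Applications

**Neural network controllers.** Consider $\dot x=f_0(x)+B\pi_{\rm nn}(x)+g(x)w$, with $f_0$ and $g$ smooth, cut off outside a bounded region that contains all trajectories. Given a Lipschitz bound, the upper bound of Theorem 3 applies to ReLU networks. Given derivative bounds, that of Theorem 2 applies to smooth activations. The algorithms do not use the network weights.

**Robust constraint verification.** For any convex constraint set, testing whether it contains $\hat{\mathcal Y}\oplus B(0,\epsilon)$ is sound. The test succeeds whenever the constraint holds with margin $2\epsilon$. In model predictive control, $\mathcal X_0$ is often a point. The interior condition in Assumption 2 is used only to place probes, so the upper bounds on $M(\epsilon,R)$ hold for every compact $\mathcal X_0$ if simulations may start within distance $\epsilon$ of it.

## 7. Conclusion

With time-varying disturbances, every fixed number of batches gives only polylogarithmic convergence in the worst case. For smooth systems, a doubly logarithmic number is necessary and sufficient for polynomial convergence.

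These thresholds are sharp for all $n\geq2$ and $s\geq1$, but the polynomial exponent of $M(\epsilon,R)$ is not settled in every case. Our bounds differ by a logarithm when $n=s+1\geq3$, and by a power when $n\le s$ or $s=1$. The multi-batch algorithms use intermediate states of the trajectories. Their constants grow quickly with the dimensions and with $L$, and we have not evaluated them numerically.

## Appendix A. Formal definitions and standard facts

### A.1 Algorithms, flows and convex hulls

A randomized algorithm is a measurable function of a random seed and of the answers received so far. We may assume that it is defined, and respects its budget, on every sequence of answers.

Fix a constant $\Lambda\ge1$ such that $(t,x)\mapsto F(t,x)\bar v$ is bounded by $\Lambda$ and $\Lambda$-Lipschitz for all $F\in\mathcal F_s$ and $v\in\mathcal W$. All trajectories lie in a fixed ball $\mathcal B\supseteq\mathcal X_0\oplus B(0,\Lambda)$, and $\mathcal Y$ is compact by Filippov's theorem. The flow $\Phi$ of any signal over any subinterval of $[0,1]$ is $C$-Lipschitz. If $s\ge2$, the variational equation and Grönwall's inequality give
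$$\|D\Phi(x)\|\le C,\qquad\|D\Phi(x)^{-1}\|\le C,\qquad\|D\Phi(x)-D\Phi(x')\|\le C\|x-x'\|.\tag{1}$$

For a compact set $A$, let $\mathsf h_A(\nu)=\max_{y\in A}\nu^\top y$. Then $d_H(\mathrm H(A),\mathrm H(A'))=\max_{\|\nu\|=1}|\mathsf h_A(\nu)-\mathsf h_{A'}(\nu)|$. We use the following form of the Dudley–Bronshtein–Ivanov approximation theorem (Chan, 2006).

**(K)** For finite $E\subset\mathcal B$ and $\eta\in(0,1]$, one can compute $E'\subseteq E$ with $|E'|\le C\eta^{-(n-1)/2}$ and $d_H(\mathrm H(E'),\mathrm H(E))\le\eta$, in time polynomial in $|E|$ and $1/\eta$.

### A.2 Signatures

For a Lipschitz curve $\pi$ in $\mathbb R^{m+1}$, let $|\pi|$ be its length and $S(\pi)$ the collection of its iterated integrals of order at most $s$. Write $*$ for concatenation. We use these facts from Friz and Victoir (2010, Chapter 7).

- The signatures form a group $G$, with $S(\pi*\pi')=S(\pi)S(\pi')$.
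- The formula $d_G(S,S')=\min\{|\pi|:S(\pi)=S^{-1}S'\}$ defines a left-invariant metric with compact closed balls.
- Scaling curves by any positive factor induces a bijection of $G$ that scales $d_G$ by that factor.

Consequently, every ball is covered by $C$ balls of half its radius. In particular, for $\rho\geq h$, a ball of radius $\rho$ contains at most $C(\rho/h)^C$ points of any $h$-separated set.

On $\mathbb R^{1+n}$, define the vector fields $V_0=(1,f)$ and $V_l=(0,g_l)$, where $g_1,\dots,g_m$ are the columns of $g$. Let $\Psi_\pi$ be the flow of $\dot\xi=\sum_lV_l(\xi)\dot\pi^l$. It is $e^{C|\pi|}$-Lipschitz and moves points by at most $C|\pi|$. Moreover,
$$S(\pi)=S(\pi')\ \Longrightarrow\ \|\Psi_\pi(\xi)-\Psi_{\pi'}(\xi)\|\le C\max(|\pi|,|\pi'|)^{s+1}.\tag{2}$$
To see this, iterate the fundamental theorem of calculus $s$ times. The last integrands $V_{l_1}\cdots V_{l_s}\mathrm{id}$ are $C$-Lipschitz. Freezing them at $\xi$ costs at most $C|\pi|^{s+1}$ and leaves an expression that depends only on $\xi$ and $S(\pi)$.

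## Appendix B. Proofs

### B.1 Proof of Theorem 1(a) and (b)

Fix $t\in[0,1]$ and an integer $K\geq1$, and let $h=1/K$. For a signal $w$, let $\pi_k$ be the restriction of the curve $\int_0^{\cdot}\bar w$ to $[(k-1)t/K,kt/K]$. Then $|\pi_k|\le Ch$. Put $S_k=S(\pi_1*\dots*\pi_k)$, with $S_0$ the identity.

Fix a maximal $h$-separated subset and a maximal $h^s$-separated subset of $G$. Assign to $w$ a label $(p_1,\dots,p_K,p')$, where $p_k$ is in the first set and within $h$ of $S_k$, and $p'$ is in the second set and within $h^s$ of $S_K$.

The point $p_1$ is within $Ch$ of the identity, and $d_G(p_{k-1},p_k)\le Ch$. Each $p_k$ therefore has at most $C$ possible values given its predecessor. Given $p_K$, the point $p'$ has at most $CK^C$ possible values. So there are at most $e^{CK}$ labels.

Suppose $w$ and $w'$ have the same label. Choose curves $\beta_k$ with $S(\beta_k)=S_k^{-1}S_k'$ and $|\beta_k|\le2h$, taking $\beta_0$ constant and $|\beta_K|\le2h^s$. Then
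$$S(\beta_{k-1}*\pi_k')=S_{k-1}^{-1}S_k'=S(\pi_k*\beta_k).$$
Let $\xi_k,\xi_k'\in\mathbb R^{1+n}$ be the time-state pairs reached after $k$ steps from a common initial state. Put $e_k=\|\xi_k'-\Psi_{\beta_k}(\xi_k)\|$. By (2),
$$\Psi_{\beta_k}(\xi_k)=\Psi_{\pi_k*\beta_k}(\xi_{k-1})=\Psi_{\pi_k'}\big(\Psi_{\beta_{k-1}}(\xi_{k-1})\big)+O(h^{s+1}).$$
Since $\xi_k'=\Psi_{\pi_k'}(\xi_{k-1}')$, we get $e_k\le e^{Ch}e_{k-1}+Ch^{s+1}$, with $e_0=0$. Hence $e_K\le Ch^s$. The bound on $|\beta_K|$ now gives $\|\xi_K-\xi_K'\|\le Ch^s$.

Take $K=\lceil C\rho^{-1/s}\rceil$, so that this error is at most $\rho/3$. For each $t$ in a grid of mesh $c\rho$, keep one signal per occurring label. Pair these signals with all points of a $c\rho$-net of $\mathcal X_0$. Trajectories are $C$-Lipschitz in time and in the initial state, so the resulting inputs satisfy (a). Their number is at most $C\rho^{-n-1}e^{CK}\le\exp(C\rho^{-1/s})$.

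For (b) with $M$ large, choose $\rho=C(\log M)^{-s}$ so that $|\mathcal U_\rho|\le\sqrt M$, and sample uniformly from $\mathcal U_\rho$. Some element is missed with probability at most $\sqrt Me^{-\sqrt M}\le1/M$. Bounded values of $M$ are covered by increasing $C$, since $\mathcal Y\subseteq\mathcal B$. ∎

### B.2 Proof of the upper bounds in Theorem 2

Fix an integer $J\ge2$, and let $\tau=1/J$ and $t_j=j\tau$. Fix $\tau^2$-nets of $\mathcal X_0$ and $\mathcal B$, and a $\tau$-net of $\mathcal W$. Each net is contained in its set and has size polynomial in $J$.

A *path* is a sequence $\gamma=(z_0,v_0,z_1,\dots,v_{J-1},z_J)$ with $\|z_{j+1}-z_j\|\le(\Lambda+2)\tau$. Here $z_0$ is in the net of $\mathcal X_0$, the other $z_j$ are in the net of $\mathcal B$, and the $v_j$ are in the net of $\mathcal W$. Its input $u_\gamma$ starts at $z_0$ and equals $v_j$ on $[t_j,t_{j+1})$. Its defects are
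$$\Delta_j=\|z_{j+1}-z_j-\tau F(t_j,z_j)\bar v_j\|.$$
The errors $e_j=\|x_{u_\gamma}(t_j)-z_j\|$ satisfy $e_0=0$ and $e_{j+1}\le(1+\Lambda\tau)e_j+\Delta_j+C\tau^2$. Therefore
$$\|x_{u_\gamma}(t_j)-z_j\|\le C\Big(\tau+\sum_{l<j}\Delta_l\Big).\tag{3}$$

Conversely, the *rounding* of an input $u=(x_0,w)$ takes $z_j$ nearest to $x_u(t_j)$, and $v_j$ nearest to the mean of $w$ on $[t_j,t_{j+1}]$, with a fixed rule for ties. It is a path. Since $\mathcal W$ is convex and the dynamics are affine in $w$, it satisfies
$$\|z_j-x_u(t_j)\|\le\tau^2,\qquad\Delta_j\le C\tau^2.\tag{4}$$

An input $u$ is *$\eta$-extremal* if $\nu^\top x_u(1)\ge\mathsf h_{\mathcal Y}(\nu)-\eta$ for some unit vector $\nu$. It is *extremal* if this holds with $\eta=0$. We state three lemmas, prove them, and then combine them.

**Lemma 1 (Probes).** *Let $s\ge1$. For each input $u$, there are $s^n$ inputs, chosen independently of $F$, whose trajectories determine points $a_j$ and matrix-valued polynomials $P_j$, for $0\le j<J$, such that*
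$$\|a_j-x_u(t_j)\|\le C\tau,\qquad\|(F(t_j,x)-P_j(x))\bar v\|\le C_0(\|x-a_j\|^s+\tau)$$
*for all $x\in\mathbb R^n$ and $v\in\mathcal W$, where $C_0$ is a constant.*

**Lemma 2 (Nearly extremal states).** *Let $s\ge2$, $t\in[0,1]$ and $0<\eta\le\rho$. The set $Z_t(\eta)=\{x_u(t):u\text{ is }\eta\text{-extremal}\}$ is covered by $C(1+\rho^{-(n-1)})$ balls of radius $\rho$.*

**Lemma 3 (Greedy covering).** *Let $s\geq1$, $q\in\{n-1,n\}$ and $\delta\in(0,1/2]$, and let $\Gamma$ be a nonempty set of paths. Suppose that, for every $j$ and $\rho\in[\delta,\operatorname{diam}\mathcal B]$, any subset of $\{z_j:\gamma\in\Gamma\}$ with pairwise distances greater than $\rho$ has at most $C\rho^{-q}$ points. Then there are $\gamma^1,\dots,\gamma^I\in\Gamma$ with*
$$\tau\sum_{j<J}\min_{i\le I}\|z_j-z_j^i\|^s\le2\delta^s\quad\text{for all }\gamma\in\Gamma,\tag{5}$$
*where*
$$I\le C\begin{cases}\delta^{-q}&\text{if } s<q,\\ \delta^{-q}\log(1/\delta)&\text{if } s=q,\\ \delta^{-s(q+1)/(s+1)}&\text{if } s>q.\end{cases}$$

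*Proof of Lemma 1.* Let $u=(x_0,w)$. Fix affinely independent $v^0,\dots,v^m\in\mathcal W$. Put $\kappa=c\tau$ and $\zeta=\kappa^{s+1}$, with $c$ small. For all $j<J$ and $0\le l\le m$, replace $w$ by $v^l$ on $[t_j+l\zeta,t_j+(l+1)\zeta)$. These intervals are disjoint and have total length at most $\tau$.

By Assumption 2, $\mathcal X_0\cap B(x_0,\tau)$ contains a grid $x_0'+\kappa\alpha$, $\alpha\in\{0,\dots,s-1\}^n$. Simulate the modified signal from each grid point. Let $a_j$ be the state at time $t_j$ for $\alpha=0$. Grönwall's inequality gives the first claim.

Fix $j$ and $l$. Let $y_\alpha$ be the states at time $t_j+l\zeta$, and put $\xi_\alpha=(y_\alpha-y_0)/\kappa$. We claim that every polynomial $Q$ of degree at most $s-1$ satisfies
$$\|Q\|_{\rm coef}\le C\max_\alpha\|Q(\xi_\alpha)\|,\tag{6}$$
where $\|Q\|_{\rm coef}$ is the norm of its coefficient vector. This is trivial for $s=1$. For $s\ge2$, (1) gives $\xi_\alpha=A\alpha+O(\kappa)$ with $\|A\|,\|A^{-1}\|\le C$. A polynomial of degree at most $s-1$ is determined by its values on $\{0,\dots,s-1\}^n$. Applying this to $Q\circ A$ proves (6) with $A\alpha$ in place of $\xi_\alpha$. Moving to the points $\xi_\alpha$ changes the values by at most $C\kappa\|Q\|_{\rm coef}$, which is absorbed when $c$ is small.

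Let $T$ be the Taylor polynomial of degree $s-1$ of $F(t_j,\cdot)\bar v^l$ at $y_0$. The observed difference quotient of trajectory $\alpha$ over $[t_j+l\zeta,t_j+(l+1)\zeta]$ equals
$$F(t_j,y_\alpha)\bar v^l+O(\zeta)=T(y_\alpha)+O(\kappa^s).$$
Let $P^l$ be the least-squares polynomial fit of degree at most $s-1$ to these data. Its residual is no larger than that of $T$, so $(P^l-T)(y_\alpha)=O(\kappa^s)$. Apply (6) to $Q(\xi)=(P^l-T)(y_0+\kappa\xi)$ and add the Taylor remainder. This gives
$$\|F(t_j,x)\bar v^l-P^l(x)\|\le C(\|x-y_0\|+\kappa)^s.$$
Define $P_j$ by $P_j\bar v^l=P^l$ for all $l$. The $\bar v^l$ form a fixed basis and $\|y_0-a_j\|\le C\zeta$, so the second claim follows. ∎

*Proof of Lemma 2.* Let $z=x_u(t)$, where $u$ is $\eta$-extremal in direction $\nu$. Let $\Phi$ be the flow of its signal from time $t$ to time $1$. For every $z'\in\mathcal X_t$, concatenating signals shows that $\Phi(z')\in\mathcal Y$. Hence $\nu^\top\Phi(z')\le\nu^\top\Phi(z)+\eta$. By (1), the unit vector $e_z$ in the direction of $D\Phi(z)^\top\nu$ satisfies
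$$e_z^\top(z'-z)\le C'(\|z'-z\|^2+\eta)\quad\text{for all }z'\in\mathcal X_t,$$
with a constant $C'\ge1$.

Partition $Z_t(\eta)$ into at most $C$ classes, each of diameter at most $1/(8C')$, and each with all its vectors $e_z$ within $1/8$ of a single unit vector $e$. For $z,z'$ in one class, the inequality at both points gives
$$|e^\top(z'-z)|\le\tfrac14\|z'-z\|+C'\eta.$$
If $\|z'-z\|\ge4C'\rho$, the right side is at most $\|z'-z\|/2$. The projections of $z$ and $z'$ onto $e^\perp$ are then at least $2C'\rho$ apart. By volume comparison in $e^\perp$, a maximal $4C'\rho$-separated subset of the class has at most $C(1+\rho^{-(n-1)})$ points. The balls of radius $4C'\rho$ around them cover the class, and each is covered by $C$ balls of radius $\rho$. ∎

*Proof of Lemma 3.* Start with any $\gamma^1\in\Gamma$. While some path violates (5), add it to the list. For $i\ge2$, let $d_i(j)=\min_{i'<i}\|z^i_j-z^{i'}_j\|$. For fixed $j$ and $\rho\ge\delta$, the points $z_j^i$ with $d_i(j)>\rho$ are pairwise more than $\rho$ apart. Thus
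$$\#\{i:d_i(j)>\rho\}\le C\rho^{-q}.\tag{7}$$
Each added path violates (5) when it is selected, so
$$\tau\sum_{j<J}d_i(j)^s\,\mathbf 1\{d_i(j)>\delta\}\ge\delta^s.\tag{8}$$
Sum (8) over $i$, and group the values of $d_i(j)$ into intervals $(\rho,2\rho]$ with $\rho=2^k\delta\le\operatorname{diam}\mathcal B$, $k\ge0$. By (7), $(I-1)\delta^s\le C\sum_\rho\rho^{s-q}$. This proves the cases $s\le q$.

For $s>q$, put $\rho_*=\delta^{s/(s+1)}\geq\delta$. The function $d_i$ changes by at most $2(\Lambda+2)\tau$ per step. If $d_i(j)>2\rho_*$ for some $j<J$, then $d_i>\rho_*$ at no fewer than $c\rho_*J$ indices below $J$. Summing (7) over $j$ shows that at most $C\rho_*^{-q-1}$ paths are of this kind. For the other paths, only scales $\rho\le2\rho_*$ occur in the sum of (8). Their number is therefore at most $C\rho_*^{s-q}/\delta^s=C\rho_*^{-q-1}$. ∎

A batch of probes, indexed by $i$, defines a *model*
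$$b_j(x)=\min_i\|x-a^i_j\|^s,\qquad\hat F_j(x)=P_j^{i}(x)\ \text{ for a minimizing }i.$$
For a path, let $\hat\Delta_j$ be the computable quantity
$$\|z_{j+1}-z_j-\tau\hat F_j(z_j)\bar v_j\|+C_0\tau(b_j(z_j)+\tau),$$
rounded up to a multiple of $\tau^2$. By Lemma 1,
$$\Delta_j\le\hat\Delta_j\le\Delta_j+C\tau b_j(z_j)+C\tau^2.\tag{9}$$
The model has *level $\delta$* if the rounding of every extremal input satisfies $\tau\sum_{j<J}b_j(z_j)\le\delta$.

**Lemma 4 (Refinement).** *Let $s\ge2$. There are constants $C_2,C_3\ge1$ such that, given a model of level $\delta\in[\tau,1/2]$, one can compute:*

(a) *a finite set $E\subset\mathcal B$ with $d_H(\mathrm H(E),\mathrm H(\mathcal Y))\le C_2\delta$, and for each point of $E$, an input whose terminal state is within $C_2\delta$ of it;*

(b) *a batch of at most $CN(\delta^s)$ inputs that yields a model of level $C_3\delta^s$.*

*Proof.* By (4) and (9), the rounding of every extremal input satisfies $\sum_j\hat\Delta_j\le C_1\delta$ for a constant $C_1$. Call any path with this property *certified*. By (3) and (9), every certified path satisfies
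$$\max_j\|x_{u_\gamma}(t_j)-z_j\|\le C_2\delta.\tag{10}$$
Let $E$ be the set of endpoints of certified paths. Every direction has an extremal input, so $\mathsf h_{\mathcal Y}-\tau^2\le\mathsf h_E\le\mathsf h_{\mathcal Y}+C_2\delta$ on unit vectors. This proves (a).

Let $\Gamma$ be the set of certified paths with $\nu^\top z_J\ge\mathsf h_E(\nu)-2C_2\delta$ for some unit vector $\nu$. It contains the rounding of every extremal input. Conversely, if $\gamma\in\Gamma$, then $u_\gamma$ is $4C_2\delta$-extremal, so $z_j$ is within $C_2\delta$ of $Z_{t_j}(4C_2\delta)$.

For $\rho\in[\delta,\operatorname{diam}\mathcal B]$, Lemma 2 therefore covers $\{z_j:\gamma\in\Gamma\}$ by $C\rho^{-(n-1)}$ balls of radius $5C_2\rho$. Each contains at most $C$ points of a $\rho$-separated set. So Lemma 3 applies with $q=n-1$ and selects $I\le CN(\delta^s)$ paths.

Probe their inputs. By Lemma 1 and (10), $\|a_j^i-z_j^i\|\le C\delta$. The new model thus satisfies
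$$b_j(z_j)\le C\min_i\|z_j-z^i_j\|^s+C\delta^s.$$
For $\gamma\in\Gamma$, averaging over $j$ and using (5) proves (b). ∎

*Proof of the upper bounds.* Probing the library $\mathcal U_\rho$, with $\rho\ge\tau$, gives $b_j(z_j)\le C\rho^s$ for the rounding of every input. Increase $C_3$ so that this model has level $C_3\rho^s$.

Let $R_0$ be the least positive integer with $\epsilon^{1/s^{R_0}}>1/2$, and suppose first that $R\le R_0$. Set
$$c_1=\min\Big\{\frac1{C_3},\frac1{3C_2}\Big\},\qquad\epsilon_k=\epsilon^{s^{k-R}},\qquad\delta_k=c_1\epsilon_k,\qquad J=\lceil1/\delta_R\rceil.$$
Then $\tau\le\delta_k\le1/2$ for $0\le k\le R$, and $C_3\delta_k^s\le\delta_{k+1}$.

The first batch probes $\mathcal U_{\delta_0}$ and has size at most $\exp(C\epsilon^{-1/s^{R+1}})$. Each later batch comes from Lemma 4(b). After batch $k$, the model has level $\delta_k$. After batch $R$, Lemma 4(a) gives an estimate $\mathrm H(E)$ with error at most $\epsilon/3$.

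For $k\ge2$, batch $k$ has size at most $CN(c_1^s\epsilon_k)\le CN(\epsilon_k)$. Since $R\le R_0$, we have $\epsilon_1\le1/2$, and hence $\epsilon_{k+1}\le\epsilon_k/2$ for $k\ge1$. These bounds on the batch sizes grow at least geometrically, and their sum is at most $CN(\epsilon)$. If $R>R_0$, use only $R_0$ batches, in which case the first has size at most $C$. This proves the bound on $M(\epsilon,R)$.

For hull algorithms with $R=1$, simulate $\mathcal U_\epsilon$. For $R\ge2$, run the above algorithm with $R-1$ batches, apply (K) to $E$ with $\eta=\epsilon/3$, and simulate the inputs attached to $E'$. The hull $\hat{\mathcal Y}$ of all simulated terminal states lies in $\mathrm H(\mathcal Y)$, and on unit vectors $\mathsf h_{\hat{\mathcal Y}}\ge\mathsf h_{E'}-\epsilon/3\ge\mathsf h_{\mathcal Y}-\epsilon$. ∎

### B.3 Proof of the upper bound in Theorem 3

We keep the definitions of Appendix B.2, with $s=1$. Given a nondecreasing function $\delta(\cdot)\geq0$, say that a model has *profile $\delta$* if the rounding of every input satisfies
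$$\tau\sum_{l<j}b_l(z_l)\le\delta(t_j)\quad\text{for all }j\le J.$$
By (4) and (9), every rounding then satisfies $\sum_{l<j}\hat\Delta_l\le C_1(\delta(t_j)+\tau)$ for all $j$. Let $\Gamma$ be the set of all paths satisfying these inequalities. By (3) and (9),
$$\|x_{u_\gamma}(t_j)-z_j\|\le C(\delta(t_j)+\tau)\quad\text{for }\gamma\in\Gamma.$$
In particular, the set $E$ of endpoints of paths in $\Gamma$ satisfies $d_H(E,\mathcal Y)\le C(\delta(1)+\tau)$.

Apply Lemma 3 to $\Gamma$ with $q=n$ and resolution $\tau$. Its hypothesis holds by volume comparison in $\mathcal B$. Probe the at most $C\tau^{-n}$ selected paths. The new model satisfies
$$b_j(z_j)\le\min_i\|z_j-z_j^i\|+C(\delta(t_j)+\tau).$$
By (5) and monotonicity of $\delta$, it has profile $t\mapsto C_4(\tau+\int_0^t\delta)$ for a constant $C_4$.

Use the probes of $\mathcal U_\rho$ as the first batch. After increasing $C_4$, this gives the profile $C_4(\tau+\rho t)$. By induction, the model after $k$ batches has profile
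$$C_4\tau e^{C_4t}+\rho\,(C_4t)^k/k!.$$
Choose $J=\lceil C/\epsilon\rceil$ and $\rho=\min\{1,c\,\epsilon R!/C_4^R\}$. After $R$ batches, $d_H(E,\mathcal Y)\le\epsilon/3$, and each point of $E$ is within $\epsilon/3$ of the terminal state of its input. The total number of samples is at most $\exp(C/\rho)+CR\epsilon^{-n}$, as required.

A hull algorithm is obtained with one further batch, exactly as in Appendix B.2. Since $1/(R-1)!\le2^R/R!$, the bound keeps its form. ∎

### B.4 Proof of the lower bounds

**Lemma 5 (One secret per batch).** *Let $\ell_1,\dots,\ell_{R+1}>0$ have sum at most $1$ and satisfy $\ell_k\ge\ell_{k-1}/2$. Let $K_1=\lceil8\log(10M)\rceil$. There are numbers with*
$$\delta_0=\ell_1/K_1,\qquad\delta_k\ge c\,\ell_k\delta_{k-1}^s\quad(1\le k\le R+1),$$
*such that every $R$-batch algorithm with budget $M$ has the following properties.*

(a) *For some $F\in\mathcal F_s$, its error is at least $2\delta_{R+1}$ with probability at least $9/20$.*

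(b) *If it is a hull algorithm, then for some $F\in\mathcal F_s$, its error is at least $\delta_R$ with probability at least $9/10$.*

*Proof.* **Step 1: the systems.** For a small constant $c_0\in(0,1]$, define
$$K_k=\lceil\ell_k/\delta_{k-1}\rceil,\qquad h_k=\ell_k/K_k,\qquad\delta_k=c_0\ell_kh_k^s/4.$$
This agrees with the given $K_1$. For $k\ge2$, we have $\ell_k/\delta_{k-1}\ge2/h_{k-1}\ge K_{k-1}$. It follows that $K_k\ge K_1$, that $\delta_{k-1}/2\le h_k\le\delta_{k-1}$, and that $\delta_k\le\delta_{k-1}$. This also gives the stated recursion.

Take consecutive time intervals $I_k\subseteq[0,1]$ of lengths $\ell_k$, and divide $I_k$ into $K_k$ cells of length $h_k$. Fix a smooth $\varphi\ge0$ with compact support in $(0,1)$ and integral $1$. On a cell $[t',t'+h_k]$ of $I_k$, put $\varphi_k(t)=c_0h_k^s\varphi((t-t')/h_k)$. Put $\varphi_k=0$ outside $I_k$. Then $\int\varphi_k=4\delta_k$.

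Fix a smooth $\chi:\mathbb R\to[0,1]$ that vanishes on $(-\infty,-1/2]$ and equals $1$ on $[0,\infty)$. Let $\chi_1=1$, and $\chi_k(y)=\chi(y/\delta_{k-1})$ for $k\ge2$. Let $y$ be the first state coordinate minus its maximum over $\mathcal X_0$. Let $\omega$ be an affine function with $\omega(\mathcal W)=[-1,1]$.

For $k\le R$, the secret $\sigma_k(t)$ consists of an independent uniform sign on each cell of $I_k$. For $\theta\in\{0,1\}$, keep the other state coordinates constant and let
$$\dot y=-\sum_{k=1}^R\varphi_k(t)\big(1-\chi_k(y)\sigma_k(t)\omega(w)\big)+\theta\,\varphi_{R+1}(t)\chi_{R+1}(y).\tag{11}$$
This system is smooth and affine in $w$. The time supports are disjoint and $h_k\le\delta_{k-1}\le1$, so all derivatives of its coefficients of order at most $s$ are bounded by $Cc_0$. It thus belongs to $\mathcal F_s$ for a choice of $c_0$ that is independent of $R$ and $M$.

Until the end of $I_R$, the coordinate $y$ is nonincreasing. It stays at $0$ if it starts at $0$ and $\omega(w)=\sigma_k$ on each $I_k$. Hence
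$$\max_{\mathcal Y}y=4\theta\delta_{R+1}.\tag{12}$$

**Step 2: guessing a secret.** Along any trajectory, the decrease of $y$ over $I_k$, for $k\le R$, is at least
$$D_k(w)=\int\varphi_k\,\big(1-\max\{0,\sigma_k\omega(w)\}\big)\,dt.$$
For fixed $w$, this is a sum of $K_k$ independent variables in $[0,\mu]$, where $\mu=4\delta_k/K_k$. Each has mean at least $\mu/2$. By Hoeffding's inequality,
$$\mathbb P(D_k(w)<\delta_k)\le e^{-K_k/8}\le\frac1{10M}.\tag{13}$$

**Step 3: an auxiliary run.** Run the algorithm, but answer batch $k$ using (11) with $\sigma_{k+1},\dots,\sigma_R$ and $\theta$ replaced by zero. The inputs of batch $k$ then depend only on the seed and on $\sigma_1,\dots,\sigma_{k-1}$. Let $\mathcal E$ be the event that, for every $k$, all inputs of batch $k$ satisfy $D_k(w)\ge\delta_k$. Applying (13) conditionally, the expected number of inputs that violate this condition is at most $1/10$. So $\mathbb P(\mathcal E)\ge9/10$.

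On $\mathcal E$, each trajectory of batch $k$ has $y\le-\delta_k$ from the end of $I_k$ onward. All the functions $\chi_{k'}$ with $k'>k$ vanish for $y\le-\delta_k/2$. The system used to answer batch $k$ therefore agrees with (11) in a neighborhood of each of these trajectories. By uniqueness of solutions and induction on $k$, the true run coincides with the auxiliary run on $\mathcal E$, for both values of $\theta$. This remains true if derivatives of $F$ along the trajectories are also observed.

**Step 4: the error.** On $\mathcal E$, the output is the same for both values of $\theta$, while by (12) the two target hulls are at least $4\delta_{R+1}$ apart. The error is thus at least $2\delta_{R+1}$ for at least one value. Averaging over $\theta$ and the secrets proves (a).

For (b), take $\theta=0$. On $\mathcal E$, all simulated terminal states have $y\le-\delta_R$, whereas $\max_{\mathcal Y}y=0$. Averaging over the secrets finishes the proof. ∎

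*Proof of Theorem 1(c).* Apply Lemma 5(b) with $R=1$ and $\ell_1=\ell_2=1/2$. ∎

*Proof of the exponential lower bounds.* For $s\ge2$, take $\ell_k=2^{-k}$. Then
$$s^{-k}\log(1/\delta_k)\le s^{-(k-1)}\log(1/\delta_{k-1})+s^{-k}(C+k).$$
The last terms are summable, so $\delta_k\ge(c/K_1)^{s^k}$, with $c$ independent of $k$. An $\epsilon$-accurate algorithm must have $\epsilon\ge\delta_{R+1}$, and hence $K_1\ge c\,\epsilon^{-1/s^{R+1}}$. A hull algorithm must have $\epsilon\ge\delta_R$, and hence $K_1\ge c\,\epsilon^{-1/s^R}$.

For $s=1$, take $\ell_k=1/(R+1)$. Then
$$\epsilon\ge\delta_{R+1}\ge\frac{c^{R+1}}{(R+1)^{R+2}K_1}.$$
Since $(R+1)^{R+2}\le C^RR!$, we get $K_1\ge c^R/(R!\,\epsilon)$ with a smaller $c$. In each case, $M\ge c\,e^{K_1/8}$ gives the claim. ∎

*Proof of the polynomial lower bounds.* These are standard packing arguments. Let $\mathcal X_0$ be a ball and $g=0$. Since $M\ge1$, we may assume that $\epsilon$ is small. Define $\rho\leq1$ by $c_0\rho^s=3\epsilon$, where $c_0\le1/2$ is a small constant. Choose $I\ge c\rho^{-(n-1)}$ points $p_i\in\partial\mathcal X_0$ that are pairwise more than $2\rho$ apart, with outer unit normals $\nu_i$.

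Fix a smooth $\psi$ that is supported in $B(0,1)$ and equals $1$ on $B(0,1/2)$. The drifts $f_i(x)=c_0\rho^s\psi((x-p_i)/\rho)\nu_i$ define systems in $\mathcal F_s$. Under $f_i$, the point $p_i+3\epsilon\nu_i$ is reachable, so no output is $\epsilon$-accurate for both $f_i$ and $f=0$.

Under $f=0$, some ball $B(p_i,\rho)$ contains a sampled initial state with probability at most $M/I$. Outside this event, the runs for $f=0$ and $f_i$ with the same seed coincide. The two success probabilities therefore sum to at most $1+M/I$. Hence $M\ge I/3\ge c\,\epsilon^{-(n-1)/s}$.

For hull algorithms, take $F=0$. A point $y$ of the ball satisfies $\nu^\top y\ge\mathsf h_{\mathcal X_0}(\nu)-\epsilon$ only on a set of unit directions of measure at most $C\epsilon^{(n-1)/2}$. These sets must cover the sphere, so $M\ge c\,\epsilon^{-(n-1)/2}$. ∎

## Appendix C. Computation between batches

The nets and the library do not depend on $F$, and we regard them as precomputed. The remaining work takes a number of arithmetic operations that is polynomial in $1/\epsilon$ and in the number of samples, for fixed $n$, $m$ and $s$.

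Indeed, paths are walks in a layered graph of size polynomial in $J=O(1/\epsilon)$. Each $\hat\Delta_j$ is a multiple of $\tau^2$, and the certification thresholds are at most $C$. Adding the accumulated value of $\hat\Delta$ to each node therefore gives an acyclic graph of polynomial size whose complete walks are exactly the certified paths.

Graph search gives $E$. The terminal condition that defines $\Gamma$ in Lemma 4 says that $z_J$ is within $2C_2\delta$ of the boundary of the polytope $\mathrm H(E)$, which can be checked in polynomial time in fixed dimension. Each greedy step maximizes the additive score on the left of (5), which is a longest-path problem in the same acyclic graph. Finally, each probe requires $O(J)$ state readings and $O(J)$ least-squares fits of constant size.
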